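# The randomized complexity of second-order stationarity in dimension $n$: exponent $3-2^{-\Theta(n)}$ at equal tolerances, and failure of decoupling for large fixed $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods bring the gradient norm below $\varepsilon_C$ and the smallest Hessian eigenvalue above $-\varepsilon_E$ in $O(\max\{\varepsilon_C^{-3/2},\varepsilon_E^{-3}\})$ evaluations. The two tolerances are decoupled in this bound. We ask whether the problem itself has this structure once the dimension $n$ is taken into account. We consider functions that are bounded below and have Lipschitz gradient and Hessian. For $n\ge553$ and $\varepsilon_C\ge\varepsilon_E^2$, we show that the best randomized method needs $\varepsilon_E^{-3}Q^{-2^{-\Theta(n)}}$ evaluations, where $Q=\min\{\varepsilon_E^{-3},\varepsilon_C^2\varepsilon_E^{-4}\}$. This holds up to powers of $\log(1/\varepsilon_E)$, uniformly in $n$, with different constants in $\Theta(n)$ for the upper and lower bounds. At equal tolerances $\varepsilon$, the rate $\varepsilon^{-3}$ therefore becomes optimal up to logarithms in dimension $\Theta(\log\log(1/\varepsilon))$. In every fixed dimension $n\ge4400$, there are tolerances for which meeting both conditions is polynomially harder than meeting each one alone.

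**Mathematics Subject Classification** 65K05 · 90C26 · 90C56 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

We study the minimization of $f:\mathbb R^n\to\mathbb R$ from the origin, under the following normalized assumptions.

**Assumption 1.1** The function $f$ is of class $C^2$, and $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz.

**Assumption 1.2** One has $f(0)-\inf f\le1$.

The goal is a point $x$ such that
$$\|\nabla f(x)\|<\varepsilon_C\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))>-\varepsilon_E.\tag{1.1}$$
An infinite tolerance means that the corresponding condition is dropped. An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. We write $\mathcal N_n(\varepsilon_C,\varepsilon_E)$ for the least budget of evaluations within which some randomized method achieves (1.1) with probability at least $1/2$, for every $f$ satisfying the assumptions.

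The classical trust-region analysis [6] gives a bound containing the mixed term $\varepsilon_C^{-2}\varepsilon_E^{-1}$. Gratton, Royer and Vicente [10] removed this term by computing two steps in separate trust regions, and obtained $O(\max\{\varepsilon_C^{-2},\varepsilon_E^{-3}\})$. Cubic regularization [6,13] has a bound of the same separated form,
$$O(\max\{\varepsilon_C^{-3/2},\varepsilon_E^{-3}\}).\tag{1.2}$$
These results suggest that mixed terms come from the design or the analysis of a method. One would then expect a second-order guarantee to leave the first-order cost intact, in the sense that
$$\mathcal N_n(\varepsilon_C,\varepsilon_E)\ \text{ is of the order of }\ \mathcal N_n(\varepsilon_C,\infty)+\mathcal N_n(\infty,\varepsilon_E).\tag{1.3}$$

The known lower bounds support this view when $n$ is unrestricted. The term $\varepsilon_C^{-3/2}$ is necessary by [5]. The term $\varepsilon_E^{-3}$ is necessary by [2] for zero-respecting methods, and by [7] for arbitrary adaptive queries. The chains in [2,5] use a new variable for each step, so their dimension is polynomial in the accuracy. The univariate examples in [6] concern specific methods.

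In fixed dimension, most work addresses the first-order condition [3,11,15,16]. For Lipschitz gradients, the dimension-free rate is already optimal in constant dimension; see [17] and the account in [15]. For (1.1), Kontogiannis et al. [12] prove PLS-completeness and a planar deterministic lower bound of order $\varepsilon_C^{-1}$. We know of no published result that determines how $\mathcal N_n$ approaches (1.2) as $n$ grows.

### 1.2 Contribution and structure of the paper

We consider the range $\varepsilon_C\ge\varepsilon_E^2$, in which the curvature term dominates (1.2). Set
$$T=\varepsilon_E^{-3},\qquad Q=\min\{\varepsilon_E^{-3},\varepsilon_C^2\varepsilon_E^{-4}\},\qquad\beta_n=2^{-n-2},\qquad\bar\beta_n=1.02^{\,5-n/220}.$$
Theorems 4.1 and 4.2 show that, for $n\ge553$ and $T$ larger than an absolute constant,
$$(\log T)^{-C}\,TQ^{-\bar\beta_n}\ \le\ \mathcal N_n(\varepsilon_C,\varepsilon_E)\ \le\ (\log T)^C\,TQ^{-\beta_n},\tag{1.4}$$
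where $C$ is absolute. The lower bound is our main result. It holds even if evaluations return derivatives of all orders. The upper bound holds for every $n\ge1$, and for function values alone at the price of a factor $O(n^2)$.

There are three consequences.

- For $\varepsilon_C=\varepsilon_E=\varepsilon$ and fixed $n\ge553$, the complexity exponent lies between $3-2\bar\beta_n$ and $3-2\beta_n$.
- For $\varepsilon_C\ge\varepsilon_E$, the rate $\varepsilon_E^{-3}$ becomes optimal up to logarithms when $n$ reaches order $\log\log(1/\varepsilon_E)$ (Corollary 4.1).
- For every fixed $n\ge4400$, property (1.3) fails by a polynomial factor. A bound $O_n(\max\{\varepsilon_C^{-p},\varepsilon_E^{-q}\})$ with $p\ge3/2$ and some $q<3$ is then attainable if and only if $p>3/2$ (Corollary 4.2).

Several ideas are borrowed. Combining sampling with descent goes back to Aldous [1]. Our volume estimate is a discrete version of the Alexandrov–Bakelman–Pucci argument with sliding paraboloids [4,14]. Induction on the dimension by removing directions of large curvature is inspired by Fefferman and Phong [9]. Hidden paths are standard in lower bounds [3,5,16], and nested random paths are used for first-order conditions in [15]. The new difficulty is to keep a negative eigenvalue everywhere outside a hidden set while adding only a bounded number of variables per level of nesting.

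Section 2 presents the method and Sect. 3 the hard functions. The complexity results are derived in Sect. 4 and discussed in Sect. 5.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes Euclidean and operator norms, and $\mathbb B(x,r)$ is a closed ball. Constants in $O(\cdot)$ are absolute, while those in $O_n(\cdot)$ may depend on $n$. Methods are measurable and use exact arithmetic. Only evaluations are counted.

## 2 A trust-region method with random sampling

In this section, $u$ and $v$ are functions with a $1$-Lipschitz Hessian on an affine space of dimension $d\le n$. This property is preserved by restriction to an affine subspace and by addition of a quadratic.

### 2.1 Models and unit steps

A *model* of $v$ at $z$ is a vector $g$ and a symmetric matrix $B$ with $\|g-\nabla v(z)\|\le1$ and $\|B-\nabla^2v(z)\|\le1$. One evaluation provides a model. So do $O(n^2)$ function values, by central differences with a small enough spacing.

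A *unit step* from $z$ leads to $z^+=z+s$, where $s$ minimizes $g^\top s+\frac12s^\top Bs$ over $\|s\|\le1$. We write $\Delta=v(z)-v(z^+)$.

**Lemma 2.1** *One has $\Delta\ge-2$, $\|\nabla v(z^+)\|\le2\Delta+7$ and $\nabla^2v(z^+)\succeq-(2\Delta+7)I$.*

*Proof* By [8, Chapter 7], there is $\mu\ge0$ with $(B+\mu I)s=-g$, $B+\mu I\succeq0$ and $\mu(1-\|s\|)=0$. The model decrease is thus at least $\mu/2$. It differs from $\Delta$ by at most $1+\frac12+\frac16$, so $0\le\mu\le2\Delta+4$. Finally, $\|\nabla v(z^+)\|\le\|g+Bs\|+\frac52\le\mu+\frac52$ and $\nabla^2v(z^+)\succeq-(\mu+2)I$. □

### 2.2 Algorithmic framework

Fix an integer $A\ge100n$, the decrease that we wish to obtain per evaluation. Let
$$H_d=A^{2^{d+2}-1},\qquad R_d=\sqrt{H_d},$$
so that $H_0=A^3$ and $H_d=AH_{d-1}^2$. The procedure below returns a point labelled either *final* or *descent*.

> **Algorithm 2.1: $\mathsf P_d(u,x)$**
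>
> If $d=0$, return $x$ as final. Otherwise set $\rho=H_{d-1}$, $h=\rho^2=H_d/A$ and $R=R_d$.
>
> **1. Sampling.** Draw $h/A$ independent uniform points in $\mathbb B(x,3R)$. If one of them has value at most $u(x)-h$, return it as descent.
>
> In Steps 2 and 3, as soon as the current point $z$ satisfies $u(z)\le u(x)-H_d$, return it as descent.
>
> **2. Slow phase.** Set $v=u+\|\cdot-x\|^2$ and $z=x$. While $v(z)>u(x)-3h$, take a unit step; if $\Delta<1$, return $z^+$ as final, and otherwise set $z=z^+$. Call $x_1$ the last point $z$.
>
> **3. Fast phase.** Draw $y$ uniformly in $\mathbb B(x_1,\rho)$. Set $v=u+\|\cdot-y\|^2$ and $z=x_1$. Repeat the following pass.
>
> (a) Take a unit step. If $\Delta\ge A$, set $z=z^+$ and end the pass.
>
> (b) Compute a model Hessian $B$ of $v$ at $z^+$, with eigenvalues $b_1\le\dots\le b_d$. If $b_{i+1}<H_i$ for all $0\le i<d$, declare a *stall* and return $x_1$ as descent.
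>
> (c) Otherwise take $i$ with $b_{i+1}\ge H_i$, and let $V$ be spanned by the first $i$ eigenvectors. Call $\mathsf P_i(v|_{z^++V},z^+)$. If its output is final, return it as final. If not, take it as the new $z$.

The fast phase makes progress wherever a large eigenvalue allows the dimension to be reduced. We will see that if it is likely to stall, then sampling is likely to succeed.

### 2.3 Basic results

**Lemma 2.2** *The procedure terminates. A descent output $x'$ satisfies $u(x')\le u(x)-H_d/A$. A final output satisfies*
$$\|x'-x\|\le3R_d,\qquad\|\nabla u(x')\|\le3R_d,\qquad\nabla^2u(x')\succeq-34d\,I.$$

*Proof* We use induction on $d$. In each phase, every update of $z$ decreases $v$ by at least $1$, and a step is taken only if $u(z)>u(x)-R^2$. This proves termination. It also gives $\|z-x\|\le R$ in Step 2, and in Step 3 it gives
$$v(z)\le u(x)-2h,\qquad\|z-y\|\le R,\qquad\|y-x\|\le R+\rho.\tag{2.1}$$
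The claim on descent outputs is clear. The claim on a final output of Step 2 follows from Lemma 2.1.

Consider a final output $x'$ of Step 3(c), and let $t=\|x'-z^+\|\le3R_i$. Then $\|\nabla^2v(x')-B\|\le4R_i$. For $a\in V$ and $b\in V^\perp$, it follows that
$$(a+b)^\top\nabla^2v(x')(a+b)\ge-34i\|a\|^2-8R_i\|a\|\|b\|+\tfrac12H_i\|b\|^2\ge-(34i+32)\|a\|^2.$$
Since $\nabla^2u=\nabla^2v-2I$, the Hessian bound holds.

The component of $\nabla v(x')$ in $V$ has norm at most $3R_i$. Since $B(x'-z^+)\in V$ and $\|\nabla v(z^+)\|\le9A$, the other component has norm at most $9A+t+t^2/2$. Hence $\|\nabla v(x')\|\le7\rho$. Moreover, $\|x'-y\|\le R+\rho$ and $\rho\le R/10$, which gives the two remaining bounds. □

**Lemma 2.3** *A call stalls in its own Step 3(b) with probability at most $1/A$.*

*Proof* Let $\Omega=\{w\in\mathbb B(x,3R):u(w)\le u(x)-h\}$, and let $p$ be its volume relative to that ball. Let $\mathcal Z$ be the set of points $w$ such that $\mathbb B(w,1)\subset\Omega$ and, for each $i<d$, the $(i+1)$st smallest eigenvalue of $\nabla^2u(w)+2I$ lies in $[-9A,H_i+1]$.

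At a stall, $z^+\in\mathcal Z$. Indeed, the eigenvalue bounds follow from Lemma 2.1 and the test in Step 3(b). By (2.1), $\mathbb B(z^+,1)\subset\mathbb B(x,3R)$, and on $\mathbb B(z^+,1)$ we have
$$u\le v\le u(x)-2h+2+9A+\tfrac12(\rho+1)+\tfrac16\le u(x)-h.$$

Choose a maximal subset of $\mathcal Z$ with mutual distances larger than $2$. It has at most $p(3R)^d$ points and does not depend on $y$. Put $F(w)=2w+\nabla u(w)$, so that $\nabla v=F-2y$. At a stall, some chosen point $w$ lies within distance $2$ of $z^+$, and
$$\|2y-F(w)-\nabla F(w)(z^+-w)\|\le9A+2.$$
Thus $y$ lies in a box centered at $F(w)/2$, aligned with the eigenvectors of $\nabla F(w)$, with side lengths $3H_0,\dots,3H_{d-1}$.

The ball $\mathbb B(x_1,\rho)$ has volume at least $(2\rho/\sqrt d)^d$, and $\prod_{i<d}H_i=hA^{-d-2}$. Given that Step 3 is reached, the probability of a stall is therefore at most
$$p\left(\tfrac92\sqrt{dA}\right)^dhA^{-d-2}\le ph/A^2.$$
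Step 1 fails with probability $(1-p)^{h/A}$, and $p(1-p)^{h/A}\le A/h$. □

Define the *gain* of a call as $H_d$ if its output $x'$ is final, and as $\min\{H_d,u(x)-u(x')\}$ otherwise.

**Lemma 2.4** *For an absolute constant $C$, the expected number of evaluations of a call to $\mathsf P_d$ is at most $C^d\,\mathbb E[\mathrm{gain}]/A$.*

*Proof* We use induction on $d$. Step 1 costs at most $2h/A$ evaluations and Step 2 costs $O(h)$.

Give each pass of Step 3 a weight equal to $A$ plus the gain of its inner call, if there is one. Conditionally on the past, the expected cost of a pass is $O(C^{d-1}/A)$ times its expected weight. Each pass except the last decreases $v$ by at least half its weight, because inner gains are at least $A^2$. These passes decrease $v$ by at most $H_d$ in total, so the weights sum to at most $3H_d$. The expected cost of Step 3, when reached, is thus $O(C^{d-1}h)$.

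Let $\pi$ be the probability of reaching Step 2. The gain is always at least $h$. It equals $Ah$ for every exit from Steps 2 and 3 other than a stall. By Lemma 2.3,
$$\mathbb E[\mathrm{gain}]\ge\max\{h,(\pi A-1)h\}.$$
The expected cost is then $2h/A+O(C^{d-1}\pi h)=O(C^{d-1})\,\mathbb E[\mathrm{gain}]/A$. The implied constant does not depend on $C$, which closes the induction. □

## 3 Functions with nested hidden keys

We now build random functions whose approximate second-order points all lie in a hidden set. A function of level $\ell$ forces a method to solve many problems of level $\ell-1$ in sequence.

The first $m$ levels rely on curvature alone and need new variables. Later levels also use the gradient condition, which lets them reuse the same variables indefinitely.

### 3.1 Construction

Fix an integer $m\ge1$ and a real $s\ge s_0$, where $s_0$ is a large absolute constant. In this section, $o(\cdot)$ refers to $s\to\infty$, uniformly in all other parameters. For $\ell\in\mathbb Z$, set
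$$\kappa=1.02,\qquad S_\ell=s^{\kappa^\ell},\qquad\lambda_\ell=S_{\ell+1}/S_\ell=S_\ell^{1/50},\qquad r_\ell=5S_{\ell-1}.$$
At level $\ell$ we write $S,\lambda,r$ for $S_\ell,\lambda_\ell,r_\ell$. We will use
$$\lambda_{\ell-1}=o(\lambda),\qquad S_{\ell-1}=S^{1-1/51},\qquad S_{\ell-2}\ge S\lambda^{-2},\qquad S_{\ell-3}=o(S\lambda^{-2}).\tag{3.1}$$

**Variables.** A *register* is a block of $110$ coordinates. There are $2m$ *periodic* registers, three *shared* registers, and three scalar *selectors*, for a total of $220m+333$ variables. Each level $\ell\ge1$ uses two registers, one of which is its *output register*.

- A level $\ell\le m$ has its own two periodic registers.
- A level $\ell>m$ uses two shared registers, both different from the output register of level $\ell-1$.
- Level $\ell$ uses selector number $\ell\bmod3$, denoted by $\theta$.

We write $|\cdot|_\ell$ for the maximum norm, taken modulo $S_\ell$ when $\ell\le m$. The gradient with respect to the shared coordinates is denoted by $\nabla'$ and measured in the maximum norm $|\cdot|$.

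**Building blocks.** Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The *gate* of level $\ell$ is
$$\Gamma_\ell(Z)=\sum_c\chi(|Z_c|_\ell/r_\ell).$$
It vanishes if $|Z|_\ell\le r_\ell$ and is at least $1$ if $|Z|_\ell\ge2r_\ell$.

The *guide* is $\Phi(Z)=\sum_c\phi(Z_c)$. Here $\phi$ is obtained by convolution with a fixed even mollifier, scaled to $[-r,r]$:

- for $\ell\le m$, we mollify the $S$-periodic extension of $3t(S-t)$, $t\in[0,S]$, so that $\phi''(t)=-6$ when $|t|_\ell\ge r$;
- for $\ell>m$, we mollify $S|t|$, so that $\phi'(t)=S\operatorname{sign}t$ when $|t|\ge r$.

In both cases $\phi\ge0$ and $\phi^{(i)}=O(Sr^{1-i})$ for $i=1,2,3$.

The *wall* is $W_\ell=0$ for $\ell<m$. For $\ell\ge m$ it is $W_\ell=\sum_tw(t)$, summed over the shared coordinates. The function $w$ is smooth and even, vanishes on $[-3S,3S]$, and satisfies $w'=S$ on $[5S,\infty)$, $0\le w''\le1$ and $w'''=O(1/S)$.

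**Recursion.** Level $\ell$ consists of a function $u_\ell$ and two sets $\mathcal K_\ell\subset\mathcal T_\ell$. We start with $u_0=0$ and with $\mathcal K_0=\mathcal T_0$ equal to the whole space. For $\ell\ge1$, let
$$D=10^3S^2,\quad M=\lfloor10^{-4}\lambda^2\rfloor,\quad J=2M+1,\quad\bar D=3JD,\quad\sigma=\sqrt D/J,\quad\tau=S^2\lambda^{-17}.$$

Choose *keys* $z^1,\dots,z^{M+1}\in[S,2S]^{110}$ as follows. Their first three coordinates form fixed, distinct points of a grid of spacing $4r$ in $[S,\frac32S]^3$. This is possible because $3/51>2/50$. Their other $107$ coordinates are independent and uniform.

Let $Z_i$ denote the first register of the level for odd $i$, and the second for even $i$. The output register is $Z_{M+1}$, the final key is $z^{M+1}$, and
$$\mathcal K_\ell=\{x:|Z_{M+1}-z^{M+1}|_\ell\le r\},\qquad\mathcal T_\ell=\{x:|Z_{M+1}-z^{M+1}|_\ell\le2r\}.$$

Independently of the keys, take $M$ independent copies of level $\ell-1$. Copy $i$ has function $a_i$, final key $y^i$, and sets $\mathcal K^i\subset\mathcal T^i$. Let $Y$ be their common output register. Write $x^i$ for the point obtained from $x$ by subtracting $z^i$ in register $Z_i$. Define $J$ *pieces* by
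$$\begin{aligned}
q_0&=\Phi(Z_1-z^1),\\
q_{2i-1}&=\bar D\,\Gamma_\ell(Z_i-z^i)+4a_i(x^i),\\
q_{2i}&=\bar D\,\Gamma_\ell(Z_i-z^i)+\bar D\,\Gamma_{\ell-1}(Y-y^i)+\Phi(Z_{i+1}-z^{i+1}),
\end{aligned}$$
for $1\le i\le M$, with $\Gamma_0=0$. Thus key $i$ gives access to problem $i$, and solving that problem reveals key $i+1$.

Let $\psi(t)=D\psi_1(t/D)$, where $\psi_1$ is a fixed smooth concave nondecreasing function, equal to the identity on $(-\infty,2]$ and constant on $[3,\infty)$. For $0\le j<J$ and $k\in\mathbb Z$, set
$$p_j=\psi(q_j-3jD),\qquad P_k=p_{k\bmod J}+\tfrac12(\theta-k\sigma)^2,$$
and finally
$$v=-\tau\log\sum_{k\in\mathbb Z}e^{-P_k/\tau},\qquad u_\ell=v+\bar D+W_\ell.\tag{3.2}$$
All these functions are smooth. Note that $p_j$ equals the constant $\psi(3D)\ge2D$ wherever $q_j\ge\bar D$.

The function $v$ is a smoothed minimum of the $P_k$. The selector gives them distinct slopes, which creates strong negative curvature wherever two of them compete.

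### 3.2 Regularity

Let $\mathbb E_\pi$ denote the average with weights $\pi_k$ proportional to $e^{-P_k(x)/\tau}$. Differentiation gives
$$\nabla v=\mathbb E_\pi\nabla P_k,\qquad\nabla^2v=\mathbb E_\pi\nabla^2P_k-\tau^{-1}\operatorname{Cov}_\pi(\nabla P_k),\tag{3.3}$$
$$\|\nabla^3v\|\le\mathbb E_\pi\|\nabla^3P_k\|+O\!\left(\tau^{-1}\sup_k\|\nabla^2P_k\|\,\mathbb E_\pi\|\nabla P_k\|+\tau^{-2}\mathbb E_\pi\|\nabla P_k\|^3\right).\tag{3.4}$$
Within a residue class modulo $J$, the points $k\sigma$ have spacing $\sqrt D$, and $\tau=o(D)$. Hence, in each class,
$$\min_k\tfrac12(\theta-k\sigma)^2\le D/8,\qquad\sum_ke^{-(\theta-k\sigma)^2/2\tau}\le3.\tag{3.5}$$
Conditioning on the class also gives $\mathbb E_\pi|\theta-k\sigma|^3=O(S^3)$.

**Lemma 3.1** *The following properties hold for every $\ell\ge1$.*

*(a) One has $0\le u_\ell-W_\ell\le S_{\ell+1}^2$.*

*(b) One has $\|\nabla u_\ell\|=O(S\lambda^4)$, $\nabla^2u_\ell\preceq O(\lambda^6)I$, $\|\nabla^2u_\ell\|=O(\lambda^{25})$ and $\|\nabla^3u_\ell\|\le5^\ell$.*

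*(c) For $i=0,1,2$, the derivative of $u_\ell$ in the selector of level $\ell-i$ is $O(S_{\ell-i})$.*

*(d) If $\ell\ge m$ and $t$ is a shared coordinate, then $|\partial_tv|\le|\partial_tu_\ell|$ everywhere, and $\operatorname{sign}(t)\,\partial_tu_\ell\ge S$ when $|t|\ge5S$.*

*Proof* We use induction on $\ell$. The pieces are nonnegative, so (3.5) gives $-\bar D\le v\le4D$. Since $\bar D+4D\le S^2\lambda^2$, (a) follows.

We have $\bar D=O(S^2\lambda^2)$, and the gates have width at least $S\lambda^{-2}$. By (3.1), the bounds inherited from $a_i$ for the first two derivatives are of smaller order than those claimed in (b). In particular, the implied constants do not grow with $\ell$. Using $0\le\psi'\le1$ and $\psi''\le0$, we obtain
$$\|\nabla p_j\|=O(S\lambda^4),\qquad\nabla^2p_j\preceq O(\lambda^6)I,\qquad\|\nabla^2p_j\|=o(\lambda^{25}),\tag{3.6}$$
and $\|\nabla^3p_j\|\le4\cdot5^{\ell-1}+o(1)$. The covariance term in (3.3) is negative semidefinite and has norm $O(\lambda^{25})$. The last term of (3.4) is $O(\lambda^{46}/S)=o(1)$. This proves (b).

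The pieces depend on the selectors only through the $a_i$, and $\theta$ is also the selector of level $\ell-3$. Since $\sigma$ is of order $S\lambda^{-2}$,
$$|\partial_\theta p_j|=O(S_{\ell-3})\le\sigma/4.\tag{3.7}$$
Thus $\partial_\theta u_\ell=O(S)$. The other two bounds in (c) are inherited from level $\ell-1$ with a factor $4$.

For (d), it suffices to show that $t\,\partial_tv\ge0$ when $|t|\ge3S$. If $\ell=m$, then $v$ does not depend on $t$. If $\ell>m$, all keys have coordinates in $[0,2S]$. Each gate, each guide and, by induction, each $a_i(x^i)$ is therefore nondecreasing in $|t|$ on this range. We conclude by (3.3). □

### 3.3 Location of the second-order points

**Lemma 3.2** *Suppose that $\nabla^2v(x)\succeq-2I$ and $q_0(x)\le D$. Let $j$ be the residue modulo $J$ of an index of largest weight. Then, at $x$:*

*(i) $\nabla^2q_j\succeq-4I$;*

*(ii) $q_{j+1}>q_j+D$ if $j<2M$;*

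*(iii) $|\nabla'q_j-\nabla'v|=o(S_{\ell-2})$, and this difference is $o(1)$ if $p_{j'}\ge p_j+2D$ for all $j'\ne j$.*

*Proof* An index of largest weight minimizes $P_k$. By (3.5), $p_j\le p_{j'}+D/8$ for every $j'$. Taking $j'=0$ shows that $p_j<2D$, so $p_j=q_j-3jD$ near $x$. If (ii) failed, then $\psi(t)\le t$ would give $p_{j+1}\le p_j-2D$, a contradiction.

Let $\eta=1-\max_k\pi_k$. By (3.7), any two of the numbers $\partial_\theta P_k$ differ by at least $\sigma/2$. Their variance under $\pi$ is thus at least
$$\frac{\sigma^2}8\Big(1-\sum_k\pi_k^2\Big)\ge\frac{\sigma^2\eta}8.$$
By (3.6) and the $(\theta,\theta)$ entry of (3.3), this variance is $O(\tau\lambda^6)$. Hence $\eta=O(\lambda^{-7})$, and
$$-2I\preceq\nabla^2v\preceq(1-\eta)\nabla^2q_j+\big(1+O(\eta\lambda^6)\big)I,$$
which proves (i).

Finally, $|\nabla'q_j-\nabla'v|$ is at most $O(S\lambda^4)$ times the total weight of the other residue classes. That weight is at most $\eta$, which gives $O(S\lambda^{-3})=o(S_{\ell-2})$. Under the extra hypothesis of (iii), the weight is at most $3Je^{-D/\tau}\le3Je^{-\lambda^{17}}$ by (3.5). □

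The next lemma is the central property of the construction. Its case (C) is needed only for the induction.

**Lemma 3.3** *Suppose that $\nabla^2u_\ell(x)\succeq-I$. Then $x\in\mathcal K_\ell$ in each of the following cases:*

*(A) $\ell\le m$;*

*(B) $\ell>m$ and $|\nabla'u_\ell(x)|\le S_m$;*

*(C) $\ell>m$, $x\in\mathcal T_\ell$ and $|\nabla'u_\ell(x)|\le S_{\ell-1}$.*

*Proof* The claim is trivial for $\ell=0$, so let $\ell\ge1$. If $\ell>m$, then $|\nabla'v|\le|\nabla'u_\ell|\le S_{\ell-1}$. By Lemma 3.1(d), all shared coordinates of $x$ are then smaller than $5S$ in absolute value. In all cases, Lemma 3.1(a) and the definition of $\phi$ now give
$$\Phi(Z_i-z^i)\le D\quad\text{and}\quad4a_i(x^i)\le D\quad\text{for all }i.\tag{3.8}$$
Since $\nabla^2W_\ell\preceq I$, Lemma 3.2 applies. Let $j$ be the index it provides. When $\ell>m$, part (iii) gives $|\nabla'q_j|\le2S_{\ell-1}$.

*Even index, $j=2i$.* The piece $q_j$ depends on $Z_{i+1}$ only through the guide. We deduce that $|Z_{i+1}-z^{i+1}|_\ell\le r$, from $\nabla^2q_j\succeq-4I$ if $\ell\le m$, and from $|\nabla'q_j|<S$ if $\ell>m$. If $i<M$, then (3.8) gives $q_{j+1}\le D$, contradicting Lemma 3.2(ii). Thus $i=M$ and $x\in\mathcal K_\ell$.

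*Odd index, $j=2i-1$.* We show that $x^i\in\mathcal K^i$. Since $Y$ differs from $Z_i$, the gate on $Y$ in $q_{2i}$ then vanishes. By (3.8), this gives $q_{j+1}\le q_j+D$, so the odd case cannot occur.

If $\ell\le m$, then $a_i$ does not depend on $Z_i$, so the Hessian of $q_j$ is block diagonal. Hence $\nabla^2a_i(x^i)\succeq-I$, and case (A) applies to $a_i$.

Now let $\ell>m$. Suppose that some shared coordinate of $x^i$ had absolute value at least $r=5S_{\ell-1}$. By Lemma 3.1(d), the corresponding derivative of $4a_i$ would have the sign of that coordinate and size at least $4S_{\ell-1}$. The derivative of the gate cannot have the opposite sign, so this contradicts $|\nabla'q_j|\le2S_{\ell-1}$.

Therefore $|Z_i-z^i|<r$ and $|Z_{i+1}|<r$. In particular, $q_j=4a_i(x^i)$ near $x$, and $\nabla^2a_i(x^i)\succeq-I$. The placement of the keys also gives
$$|Z_{i'}-z^{i'}|>2r\quad\text{for all }i'\ne i.\tag{3.9}$$
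Thus $x\notin\mathcal T_\ell$. We must be in case (B), and $|\nabla'v|\le S_m$. Three possibilities remain.

- If $\ell-1=m$, case (A) applies to $a_i$.
- If $\ell-1>m$ and $x^i\in\mathcal T^i$, then $4|\nabla'a_i|\le S_m+o(S_{\ell-2})$ by Lemma 3.2(iii). Since $S_m\le S_{\ell-2}$, case (C) applies to $a_i$.
- If $\ell-1>m$ and $x^i\notin\mathcal T^i$, then (3.9) and the gate on $Y$ give $p_{j'}\ge2D$ for all $j'>j$. For $j'<j$ we have $p_{j'}\ge-3(j-1)D$, whereas $p_j\le D-3jD$. The second part of Lemma 3.2(iii) gives $4|\nabla'a_i|\le S_m+o(1)$, so case (B) applies to $a_i$.

Each possibility yields $x^i\in\mathcal K^i$. □

### 3.4 The cost of finding the final key

Let $N_0=1$ and $N_\ell=\lfloor M/2\rfloor N_{\ell-1}$, where $M$ is the value at level $\ell$. Then
$$10^{-5\ell}(S_{\ell+1}/S_1)^2\le N_\ell\le S_{\ell+1}^2.\tag{3.10}$$

**Lemma 3.4** *Consider any deterministic method that receives all derivatives of $u_\ell$, including its value, at its query points. With probability at least $3/4$, none of its first $N_\ell-1$ queries lies in $\mathcal T_\ell$.*

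*Proof* The claim is trivial for $\ell=0$. For $\ell\ge1$, run the method against a simulated oracle whose *state* $i$ starts at $1$. Let $x$ be a query made in state $i\le M$.

- If $x^i\notin\mathcal T^i$, answer using (3.2) with every $p_j$, $j\ge2i$, replaced by $\psi(3D)$.
- If $x^i\in\mathcal T^i$, replace only the $p_j$ with $j>2i$, and move to state $i+1$.

The simulation stops in state $M+1$. Call a query made in state $i$ a *guess* if $|Z_{i'}-z^{i'}|_\ell\le2r$ for some $i'>i$. If the query is not a guess, the gates make all the replaced functions equal to $\psi(3D)$ near $x$. The simulated answer is then the true one. Moreover, such a query does not lie in $\mathcal T_\ell$.

The event that a given query is made in state $i$, and the query itself on that event, are determined by the first $i$ keys and the first $i$ copies. They are thus independent of the later keys. The probability of a guess among the first $N_\ell$ queries is therefore at most
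$$N_\ell M(4r/S)^{107}=O(S^{2.08-107/51})=o(1).$$

Next, condition on all random data except copy $i$. This fixes the history up to the start of state $i$. During state $i$, the points $x^i$ are the queries of a deterministic method that sees only derivatives of $a_i$, until one of them lies in $\mathcal T^i$. By induction, state $i$ lasts at least $N_{\ell-1}$ queries with conditional probability at least $3/4$. We count a state that is never reached as lasting that long.

The number of such long states stochastically dominates a binomial variable with parameters $M$ and $3/4$. It is at least $M/2$ with probability $1-o(1)$. In that event, the first $N_\ell$ queries are all made in states $i\le M$. If none of them is a guess, the simulated and true runs coincide and avoid $\mathcal T_\ell$. □

## 4 Worst case complexity

We return to functions satisfying Assumptions 1.1 and 1.2, with $T,Q,\beta_n,\bar\beta_n$ as in Sect. 1.2. Below, $C$ and $T_0$ are sufficiently large absolute constants.

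**Theorem 4.1** *If $n\ge1$, $\varepsilon_E^2\le\varepsilon_C\le\infty$ and $T\ge T_0$, then*
$$\mathcal N_n(\varepsilon_C,\varepsilon_E)\le\min\{C^n,(\log T)^C\}\;TQ^{-\beta_n}.$$
*The same bound multiplied by $O(n^2)$ holds when only function values are available.*

*Proof* For $\delta>0$, the function $u(x)=\delta^{-3}f(\delta x)$ has a $1$-Lipschitz Hessian, and $u(0)-\inf u\le\delta^{-3}$.

First take $\delta=\frac1{10}\min\{\sqrt{\varepsilon_C},\varepsilon_E\}$, and perform unit steps until $\Delta<1$. By Lemma 2.1, this achieves (1.1) within the classical bound (1.2).

Let $A=\lfloor Q^{\beta_n}\rfloor$. If $A<100n$, then $Q^{\beta_n}=O(\min\{n,\log T\})$, because $Q^{\beta_n}=O(1)$ when $n>\log T$. The classical bound then suffices.

Otherwise, take $\delta=\varepsilon_E/(35n)$. Call $\mathsf P_n$ repeatedly, starting at the origin and then from each output, until an output is final. Since $H_n\le Q$, Lemma 2.2 shows that the corresponding point satisfies
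$$\|\nabla f\|\le3\delta^2\sqrt Q<\varepsilon_C,\qquad\nabla^2f\succeq-34n\delta I\succ-\varepsilon_EI.$$
The gains sum to at most $\delta^{-3}+H_n=O(n^3T)$. By Lemma 2.4, the expected cost is at most $2^{O(n)}TQ^{-\beta_n}$. Here $2^{n+2}\le\log_2T$, so $2^{O(n)}$ is also bounded by a power of $\log T$. Markov's inequality turns the expected cost into a budget.

The method uses only values and models, which proves the last assertion. □

**Theorem 4.2** *If $n\ge553$, $\varepsilon_E^2\le\varepsilon_C\le\infty$ and $T\ge T_0$, then*
$$\mathcal N_n(\varepsilon_C,\varepsilon_E)\ge(\log T)^{-C}\,TQ^{-\bar\beta_n}.$$
*This remains true for $C^\infty$ functions and evaluations that return all derivatives.*

*Proof* Let
$$m_n=\lfloor(n-333)/220\rfloor\ge1,\qquad L^*=\lceil\log_\kappa\log T\rceil,\qquad X=5^{-L^*}\sqrt T.$$
Let $L\ge1$ be the largest integer satisfying both of the following conditions:

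1. $X^{\kappa^{-L-1}}\ge s_0$;
2. $L\le m_n$ or $X^{\kappa^{m_n-L-1}}\ge\varepsilon_C/\varepsilon_E^2$.

Both hold for $L=1$ when $T_0$ is large, and the first forces $L\le L^*$. Apply Sect. 3 with $m=\min\{m_n,L\}$ and $s=X^{\kappa^{-L-1}}$, so that $S_{L+1}=X$. Extend $u_L$ to $\mathbb R^n$ by ignoring unused coordinates, and set
$$f(x)=\varepsilon_E\delta^2u_L(x/\delta),\qquad\delta=5^L\varepsilon_E.$$
By Lemma 3.1,
$$\|\nabla^3f\|\le1,\qquad\|\nabla^2f\|=O(\varepsilon_ES_L^{1/2})=O(\varepsilon_E^{1/4})\le1,\qquad f(0)-\inf f\le25^LX^2/T\le1.$$
Thus $f$ satisfies Assumptions 1.1 and 1.2.

If $x$ satisfies (1.1), then at $x/\delta$ we have $\nabla^2u_L\succeq-I$ and $\|\nabla u_L\|\le\varepsilon_C/\varepsilon_E^2$. By condition 2, either $L=m$ or this gradient bound is at most $S_m$. Lemma 3.3 then gives $x/\delta\in\mathcal T_L$.

Count the output of a method as one more query. By Lemma 3.4, for each value of its random seed, a method with budget $N_L-2$ succeeds with probability at most $1/4$ over the choice of $f$. Averaging over the seed gives $\mathcal N_n\ge N_L-1\ge N_L/2$.

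It remains to bound $S_1=X^{\kappa^{-L}}$, using the maximality of $L$. If condition 1 fails for $L+1$, then $S_1=O(1)$. Otherwise $L\ge m_n$ and $X^{\kappa^{m_n-L-2}}<\varepsilon_C/\varepsilon_E^2$, whence
$$S_1^2\le\min\left\{T^{\kappa^{-m_n}},\ (\varepsilon_C^2\varepsilon_E^{-4})^{\kappa^{2-m_n}}\right\}\le Q^{\bar\beta_n}.$$
The result follows from (3.10) and $L^*=O(\log\log T)$. □

The uniformity in $n$ locates the dimension at which the classical rate becomes optimal.

**Corollary 4.1** *Let $\varepsilon_E\le\varepsilon_C\le\infty$ and $T\ge T_0$. If $n\ge C\log\log T$, then $\mathcal N_n\ge T/(\log T)^C$. If $n\le\frac12\log_2\log T$, then $\mathcal N_n\le T\exp(-\frac17\sqrt{\log T})$.*

*Proof* We have $T^{2/3}\le Q\le T$. In the first case, $\bar\beta_n\log Q=O(1)$. In the second, $\beta_n\log Q\ge\frac16\sqrt{\log T}$. Apply Theorems 4.2 and 4.1, respectively. □

We can now answer the question raised by (1.3).

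**Corollary 4.2** *Fix $n\ge4400$.*

*(i) Let $\varepsilon_E=\varepsilon$ and $\varepsilon_C=\varepsilon^{2-2\beta_n}$. There is $c_n>0$ such that, for all small enough $\varepsilon$,*
$$\mathcal N_n(\varepsilon_C,\varepsilon_E)\ge\varepsilon^{-c_n}\left[\mathcal N_n(\varepsilon_C,\infty)+\mathcal N_n(\infty,\varepsilon_E)\right].$$

*(ii) Let $p\ge3/2$. A bound $\mathcal N_n=O_n(\max\{\varepsilon_C^{-p},\varepsilon_E^{-q}\})$ with some $q<3$ holds for all tolerances in $(0,1)$ if and only if $p>3/2$.*

*Proof* Note that $\bar\beta_n\le1.02^{-15}<3/4$.

(i) By (1.2) and Theorem 4.1, both terms in the bracket are $O_n(\varepsilon^{-3+3\beta_n})$. For the joint problem, $Q=\varepsilon^{-4\beta_n}$, and Theorem 4.2 gives $\varepsilon^{-3+4\beta_n\bar\beta_n}$ up to logarithms. Any positive $c_n<\beta_n(3-4\bar\beta_n)$ works.

(ii) Let $p=3/2$. We may assume $0<q<3$. Take $\varepsilon_E=\varepsilon$ and $\varepsilon_C=\varepsilon^{2q/3}$, so that the proposed bound is $O_n(\varepsilon^{-q})$. Theorem 4.2 gives an exponent of at least $3-\frac43\bar\beta_n(3-q)>q$, a contradiction.

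Now let $p>3/2$. If $\varepsilon_C\le\varepsilon_E^{3/p}$, then (1.2) is $O(\varepsilon_C^{-p})$. Otherwise Theorem 4.1 applies (or (1.2), if $T<T_0$) and gives $O_n(\varepsilon_E^{-q})$ with $q=3-\beta_n\min\{3,4-6/p\}<3$. □

## 5 Discussion

For $\varepsilon_E^2\le\varepsilon_C\le\sqrt{\varepsilon_E}$, both sides of (1.4) are, up to logarithms, mixed terms
$$\varepsilon_C^{-2\beta}\,\varepsilon_E^{-3+4\beta},\qquad\beta=2^{-\Theta(n)}.$$
The mixed term removed in [10] was avoidable, but in large fixed dimension this one is not. A method can improve on $\varepsilon_E^{-3}$ by taking long steps on a regularized objective. The regularization perturbs the gradient, so the first-order tolerance limits the length of those steps. The shared levels of Sect. 3 show that every method faces such a limit.

The bound of [10] can still be improved in its second term. Taking $p=2$ in the last part of the proof of Corollary 4.2 gives $O_n(\max\{\varepsilon_C^{-2},\varepsilon_E^{-3+\beta_n}\})$ for a randomized method in every dimension, with or without derivatives. For $n\ge4400$, no such improvement is compatible with the term $\varepsilon_C^{-3/2}$.

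Our bounds determine the order of the logarithm of the gap to the exponent $3$, but not the exponent itself, since $\beta_n$ and $\bar\beta_n$ decay at very different exponential rates. The thresholds $553$ and $4400$ were not optimized, and the constants are too large for the results to predict practical behavior. The lower bound applies to deterministic methods too, while the upper bound uses randomness. We prove no lower bound for $\varepsilon_C<\varepsilon_E^2$. Finding the exact exponential rate of the gap is a natural next question.
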